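# Can We Estimate Counterfactuals from a Rollout When Treatment Reshapes the Time Trend?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staggered rollouts reveal network spillovers by comparing periods, so any drift in the system competes with the effect being measured. Shirani et al. (2025) accommodate additive time trends and leave open trends that the treatment alters. We determine the cost of this relaxation for experiments with $T$ periods, $N\ge\log T$ units, and a nondecreasing treated fraction whose schedule is randomized independently of the outcomes.

Suppose the mean outcome follows their first-order state evolution, with bounded, contractive coefficients that may change arbitrarily in every period. The time-averaged total treatment effect can then be estimated consistently as $T\to\infty$, but the minimax mean squared error is $\exp(-\Theta(\sqrt{\log\log T}))$, however large $N$ is.

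Suppose instead that each period's mean outcome is an arbitrary bounded polynomial, of fixed degree $\beta$, in the current treated fraction. The minimax mean squared error then has order $(\log T)^{-a_\beta}$. Here $a_\beta=\frac1{2\beta-1}$ for odd $\beta$ and $a_\beta=\frac12\big(\frac1{2\beta-1}+\frac1{2\beta-3}\big)$ for even $\beta$. If the polynomials are bounded only in mean square, these rates remain optimal even among outcome-adaptive rollouts.

The lower bounds use noiseless instances on a complete network. They apply to every estimator, including those built by network bootstrap and cross-validation.

## 1 Introduction

Consider a ride-sharing platform that extends a new pricing rule to a growing share of its routes. Drivers move between routes, so part of the rule's effect reaches treated and untreated routes alike. That part cancels when the two groups are compared, and must be learned by comparing periods with different treated fractions. Demand changes between those periods, and so may the response to price.

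Formally, let $\mathbf w=(w^i_t)$ be a binary treatment allocation for $N$ units over $T$ periods, with potential outcomes $Y^i_t(\mathbf w)$. Define the *saturation*, the *counterfactual evolution* and the time-averaged *total treatment effect* by
$$
p_t=\frac1N\sum_i w_t^i,\qquad \mathrm{CFE}_t(\mathbf w)=\frac1N\sum_iY_t^i(\mathbf w),\qquad \mathrm{TTE}=\frac1T\sum_{t=1}^T\big[\mathrm{CFE}_t(\mathbf 1)-\mathrm{CFE}_t(\mathbf 0)\big].
$$

Shirani et al. (2025) estimate such quantities without observing the network. They learn a *state evolution* that maps one period's outcomes to the next. Their basic example expresses the new mean outcome $\nu_t$ as a linear combination of $1$, $p_t$, $\nu_{t-1}$ and $p_t\nu_{t-1}$. To pool data across periods, they assume that the time-varying part of this map does not involve the treatment. Their experiments use three-stage rollouts, and their conclusion asks about temporal patterns that the treatment changes. We ask how far any method can go in that direction while keeping a rollout design.

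This work makes three contributions. First, we let all four coefficients of the recursion vary arbitrarily over time, subject to boundedness and contraction. A randomized rollout still estimates the TTE consistently. However, the optimal mean squared error among nonadaptive rollouts is $\exp(-\Theta(\sqrt{\log\log T}))$, which decays more slowly than every power of $1/\log T$.

Second, we find the minimax rate up to constants when each period's response is a bounded polynomial of degree $\beta$ in the saturation. For $\beta=1,2,3,4,5$, it is $1/\log T$ raised to the powers
$$1,\quad 2/3,\quad 1/5,\quad 6/35,\quad 1/9 .$$
Even degrees behave differently because a rollout can stay near $p=1/2$, where the leading Taylor coefficient barely contributes to the TTE.

Third, we identify the reason for these rates. Along any nondecreasing path, a smooth signal $\phi(p_t)$ can be imitated by a drifting intercept and slope, at a cost controlled by $\int\phi'(p)^2\,dp$. Informally, a rollout of $T$ periods supplies only about $\log T$ noisy readings of the response's slope.

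Section 2 reviews related work and Section 3 states the results. Sections 4 and 5 present the design and the lower-bound argument. Section 6 concludes, and the appendices contain the proofs.

## 2 Related Literature

Cortez et al. (2022) estimate the TTE on an unknown network by polynomial interpolation across rollout stages. They assume that the response does not change over time, apart from noise, and then $\beta+1$ stages suffice. We use their interpolation idea within short ranges of saturation. Boyarsky et al. (2023) use rollouts to select and identify interference models. Within causal message-passing (Shirani and Bayati, 2024; Shirani et al., 2025), Shirani and Bayati (2025) show that strong trends can undermine evolution-based estimators. We know of no earlier minimax rates for rollouts under interference whose response varies arbitrarily over time.

Reversible designs handle nonstationarity much better (Bojinov et al., 2023; Hu and Wager, 2022; Jia et al., 2025). For irreversible treatments, Chen (2026) studies randomization tests. Kandiros et al. (2026) develop design-based minimax bounds for a given network. Our difficulty has a different source, namely the monotonicity of the saturation path.

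Several ingredients come from other fields.

- Randomizing both time and scale, and proving lower bounds with martingales on a tree, come from selective prediction (Drucker, 2013; Qiao and Valiant, 2019). There the optimal squared error has order $1/\log T$.
- Hiding a step in tree-structured noise is the binary tree mechanism of differential privacy (Dwork et al., 2010; Chan et al., 2011), recently proved optimal (Bairaktari et al., 2026; Harrison and Leeman, 2026). That theory concerns additive noise. Here the slope is also noisy, which changes the exponents.
- Measuring a jump with harmonic weights goes back to Lukács (1920).
- Our bounded prior combines the rotation argument of Mermin (1967) with the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 3 Counterfactual Estimation under Arbitrary Time Trends

### 3.1 Experimental Design Framework

Potential outcomes are fixed and non-anticipating. A *rollout* is a possibly random allocation with $p_1\le\dots\le p_T$, and its *stages* are the distinct values of $p_t$. It is *nonadaptive* if it is drawn independently of the outcomes, as in Shirani et al. (2025). An *adaptive* rollout may use all earlier outcomes.

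An estimator may use the allocation, the entire observed outcome panel and additional randomness. Our own estimators use only the observed means $y_t$. Our designs treat units $1,\dots,Np_t$ in period $t$, so they never withdraw a treatment.

### 3.2 Potential Outcome Specification

Write $\|f\|=\sup_{p\in[0,1]}|f(p)|$. We study two specifications. Neither relates one period's coefficients to another's.

**Assumption 3.1 (Polynomial response).** There are polynomials $f_1,\dots,f_T$ of degree at most $\beta\ge1$ such that $\mathrm{CFE}_t(\mathbf w)=f_t(p_t)$.

Let $\mathcal B_\beta$ be the class of such instances with $\max_t\|f_t\|\le1$. Let $\mathcal S_\beta\supset\mathcal B_\beta$ be the class with $\frac1T\sum_t\|f_t\|^2\le1$. The *counterfactual curve* is $\bar f=\frac1T\sum_tf_t$, so $\mathrm{TTE}=\bar f(1)-\bar f(0)$.

**Assumption 3.2 (Time-varying first-order state evolution).** Fix $0<\rho<1$. There are affine functions $\alpha_t,\gamma_t$, with $\|\alpha_t\|\le1$ and $\|\gamma_t\|\le\rho$, such that $\nu_t=\mathrm{CFE}_t(\mathbf w)$ satisfies
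$$\nu_t=\alpha_t(p_t)+\gamma_t(p_t)\,\nu_{t-1},\qquad\nu_0=0 .\tag{3.1}$$

Let $\mathcal D_\rho$ denote this class.

**Remark 3.1.** Both specifications arise in the model of Shirani et al. (2025),
$$\vec Y_t=(A+A_t)\,g_t(\vec Y_{t-1},\vec w_t)+h_t(\vec Y_{t-1},\vec w_t)+\vec\epsilon_t .$$
Set every entry of $A$ to $1/N$, and set $A_t$, $h_t$, $\vec\epsilon_t$ and $\vec Y_0$ to zero. The choice $g_t(y,w)=\alpha_t(w)+\gamma_t(w)y$ gives (3.1) exactly, for every $N$. Alternating $g(y,w)=w$ with $g(y,w)=f_t(y)$ gives Assumption 3.1, with two steps per period. Our lower bounds use these instances, in which every unit's outcome equals the mean.

### 3.3 Minimax Theory

Define
$$
\eta_d=(\log T)^{-1/(2d-1)},\qquad r_\beta=\begin{cases}\eta_\beta,&\beta\text{ odd},\\ \sqrt{\eta_{\beta-1}\eta_\beta},&\beta\text{ even}.\end{cases}
$$

**Theorem 3.1 (Polynomial responses).** There are $c,C,T_0>0$, depending only on $\beta$, such that the following hold for $T\ge T_0$ and $N\ge\log T$.

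1. Some nonadaptive rollout with at most $C/r_\beta$ stages admits an unbiased estimator of the TTE whose mean squared error is at most $Cr_\beta$ throughout $\mathcal S_\beta$.
2. For every nonadaptive rollout and every estimator, some instance in $\mathcal B_\beta$ has
$$\mathbb P\big(|\widehat{\mathrm{TTE}}-\mathrm{TTE}|>c\sqrt{r_\beta}\big)\ge\tfrac12 .$$
For adaptive rollouts, the same holds with an instance in $\mathcal S_\beta$.
3. For rollouts with at most $K\le T/8$ stages, Part 2 also holds with $1/K$ in place of $r_\beta$.
4. For estimating $\bar f$ in the norm $\|\cdot\|$, Parts 1 and 2 hold with $\eta_\beta$ in place of $r_\beta$, for both parities of $\beta$.

**Theorem 3.2 (First-order state evolution).** There are $c,C,T_0>0$, depending only on $\rho$, such that for $T\ge T_0$ and $N\ge\log T$,
$$
e^{-C\sqrt{\log\log T}}\ \le\ \inf\ \sup_{\mathcal D_\rho}\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2\ \le\ e^{-c\sqrt{\log\log T}} .
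$$
The infimum runs over nonadaptive rollouts and all estimators.

The schedule itself must be random. If the path $(p_t)$ is fixed, the instances $f_t(p)=\pm(p-p_t)$ produce identical data and have TTE $\pm1$. The slow rates are due to monotonicity. If $p_t\in\{0,1\}$ could be set by independent fair coins, the Horvitz–Thompson estimator would have variance at most $4/T$ on $\mathcal S_\beta$.

## 4 Multiscale Rollout Design

Our designs divide time into windows and run a short staircase, called a *probe*, in each window. Put $J=\lfloor\frac14\log_2T\rfloor$.

**Algorithm 1 (Probe of degree $d$).** The inputs are a window $\{1,\dots,n\}$ and levels $q_k=q_0+kh\in[0,1]$, for $k=0,\dots,d$.

- *Step 1: Randomization.* Put $L=\lceil1/h\rceil$, $S=\lfloor J/L\rfloor$ and $R_s=2^{J+sL}$. Independently draw $s$ uniformly from $\{1,\dots,S\}$ and $\tau_1$ uniformly from $\{1-n,\dots,2n\}$. Set $\tau_k=\tau_1+2(k-1)R_s$ for $1\le k\le d$.
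- *Step 2: Rollout.* In period $t$ of the window, use the level $q_k$, where $k$ is the number of indices $j$ with $\tau_j\le t$.
- *Step 3: Estimation.* Let $\lambda_s(u)\propto1/u$ be a probability distribution on the integers $R_{s-1}\le u<R_s$. Reading $y_t$ as zero outside the window, compute
$$G_0=3\sum_u\lambda_s(u)\,y_{\tau_1-u},\qquad G_k=3\sum_u\lambda_s(u)\,(y_{\tau_k+u}-y_{\tau_k-u}).$$
Return the polynomial $\hat f$ of degree at most $d$ with $\hat f(q_k)=G_0+\dots+G_k$.

The parameter $L$ balances two errors. Averaging over $L$ dyadic scales reduces the variance caused by a drifting intercept to order $1/(LJ)$. It also lets the slope drift between jumps, which adds variance of order $h^2L/J$. At $L\approx1/h$, both have order $h/J$.

**Lemma 4.1.** Let $d\ge1$, $h\ge1/J$ and $n\ge2d\,4^J$. Suppose $y_t=f_t(p_t)$, where $f_t$ is any function whose norm and Lipschitz constant are at most $b_t$. Let $\mathcal I$ denote polynomial interpolation at $q_0,\dots,q_d$. With an absolute constant $C$:

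(a) $\mathbb E\hat f=\frac1n\sum_t\mathcal If_t$.

(b) $\displaystyle \mathbb E\|\hat f\|^2\le\frac6n\sum_t\|\mathcal If_t\|^2+\frac{C}{Jh^{2d-1}}\cdot\frac1n\sum_tb_t^2$.

(c) Suppose errors $e_t$ are added to the $y_t$. Given the probe's random choices, assume $\mathbb Ee_t^2\le\zeta_1^2$ always, and $\mathbb Ee_t^2\le\zeta_0^2$ when the saturation is constant over the $2^J$ periods ending at $t$. Then the resulting change in $\hat f$ has root mean square norm at most $Ch^{-d}\big(\zeta_0+\zeta_1\sqrt{2^J/n}\big)$.

A probe with $h\asymp\eta_\beta$ therefore estimates its window's curve with bounded variance. About $1/\eta_\beta$ such probes fit in $[0,1]$, which gives the rate $\eta_\beta$. For even $\beta$, we mostly run cheaper probes of degree $\beta-1$ near $p=1/2$. Occasional probes of degree $\beta$ remove their bias.

**Remark 4.1.** The upper bounds tolerate noise. Our probes have $h^{-d}\le\log T$. By Part (c), errors with conditional mean square at most $\zeta^2$ add $O(\zeta^2\log^2T)$ to the risk bounds. Sampling errors of order $N^{-1/2}$ thus leave the rates unchanged once $N\ge\log^3T$.

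## 5 Limits of Estimation and Validation

Put $D=\lfloor\log_2T\rfloor$ and set $f_t=0$ for $t>2^D$. Regard the first $2^D$ periods as the leaves of the tree of dyadic intervals, and write $I^\uparrow$ for the parent of a node $I$.

A *path* is a nondecreasing sequence $p_1,\dots,p_{2^D+1}$ in $[0,1]$. Unless stated otherwise, its last entry repeats the preceding one. For a node $I=\{a,\dots,b\}$, put
$$p_I^-=p_a,\qquad p_I^+=p_{b+1},\qquad h_I=p_I^+-p_I^- .$$
Let $|f|_2$ be the Euclidean norm of the coefficients of a polynomial $f$.

**Lemma 5.1 (Absorption).** Fix a path, a node $B$, and a $C^1$ function $\phi$ with $\phi(p_B^-)=0$. There are affine functions $\ell_I$, indexed by the nodes $I\subseteq B$, such that $\ell_B=0$, $\ell_t(p_t)=\phi(p_t)$ at every leaf, and
$$\sum_{I\subsetneq B}|\ell_I-\ell_{I^\uparrow}|_2^2\le5\int_{p_B^-}^{p_B^+}\phi'(p)^2\,dp .$$
If $|\phi'|\le\kappa$ on $[p_B^-,p_B^+]$, then every leaf slope has absolute value at most $\kappa$, and these absolute values average at most $\kappa h_B$.

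The bound does not depend on the depth of the tree or on the timing of the jumps. We use it to perturb an instance without changing its data.

Fix *weights* $v_0,\dots,v_D$ with $v_j\ge1/(D+1)$ and $\sum_jv_j\le4$. Write $v_I$ for the weight at the depth of $I$. Fix also a linear functional $\Lambda$ on polynomials. A *labeling* assigns a polynomial $\psi_I$ of degree at most $\beta$ to each node, with label zero at a fictitious parent of the root. Its energy and shift are
$$\mathcal E=\sum_I\frac{|\psi_I-\psi_{I^\uparrow}|_2^2}{v_I},\qquad\Delta=\frac1T\sum_{t\le2^D}\Lambda\psi_t .$$
The labeling is *invisible* if $\psi_t(p_t)=0$ at every leaf. It has *strength $r$* if
$$\Delta>0,\qquad\Delta^2\ge r\mathcal E,\qquad\frac1T\sum_t|\Lambda\psi_t|\le3\Delta .$$

**Proposition 5.1.** Suppose that, for one choice of weights, every path the rollout can produce has an invisible labeling of strength $r$. Then for every estimator of $\Lambda\bar f$, there is an instance on which the error exceeds
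$$e_*=\frac{\sqrt r}{32(\beta+1)^{3/2}}$$
with probability at least $1/2$. The instance can be taken in $\mathcal B_\beta$ if the rollout is nonadaptive, and in $\mathcal S_\beta$ in general.

These bounds also limit validation. Consider any interval with 90% coverage throughout the class, and apply Theorem 3.1(2) to its midpoint. On some instance, its half-width exceeds $c\sqrt{r_\beta}$ with probability at least $0.4$. Bootstrap batches and cross-validation scores are randomized functions of the panel, so they cannot uniformly certify a smaller error. For three-stage rollouts, Part 3 makes this half-width a constant, regardless of $N$ and $T$.

## 6 Concluding Remarks

Some restriction on time variation, such as the additive-trend assumption of Shirani et al. (2025), is essential if a rollout is to be useful in practice. Without one, consistency is possible in the models studied here, but only with a randomized schedule, an unbounded number of stages and a very long horizon. A larger population does not improve the worst case.

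Three questions remain open.

- The constants in the exponent of Theorem 3.2 do not match.
- Our matching lower bounds for adaptive rollouts cover $\mathcal S_\beta$, but not $\mathcal B_\beta$ or $\mathcal D_\rho$.
- The hard instances have homogeneous units. A smaller model class that guarantees propagating noise or network heterogeneity could allow faster rates from unit-level data.

# Appendices

**Organization.** Appendix A proves the upper bounds in Theorem 3.1, and Appendix B proves its lower bounds. Appendix C proves Theorem 3.2. Throughout, $T$ is sufficiently large.

For even $\beta$, put $\delta=\sqrt{\eta_{\beta-1}/\eta_\beta}$. Then $\delta\to0$ and
$$r_\beta=\delta\eta_\beta=\eta_{\beta-1}/\delta,\qquad\delta\ge\eta_\beta\ge\eta_{\beta-1}.$$
The inequality $\delta\ge\eta_\beta$ holds because $1/(2\beta-3)\le3/(2\beta-1)$.

## A Upper Bounds

### A.1 Proof of Lemma 4.1

Set $f_t=0$ outside the window and write $B^2=\frac1n\sum_tb_t^2$.

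**Step 1: The mean.** Readings at $\tau_k+u$ are taken at level $q_k$, and readings at $\tau_k-u$ at level $q_{k-1}$. Each reading time differs from $\tau_1$ by at most $2dR_S\le n$. Given $s$, it therefore equals each period of the window with probability $1/(3n)$. Hence $\mathbb EG_0$ is the window average of $f_t(q_0)$, and $\mathbb EG_k$ is the window average of $f_t(q_k)-f_t(q_{k-1})$. This proves (a).

**Step 2: Fourier bounds.** For $0<|\xi|\le\pi$, define
$$\hat\lambda_s(\xi)=\sum_u\lambda_s(u)e^{i\xi u},\qquad a_s=\min\Big\{1,\ R_s|\xi|,\ \frac1{R_{s-1}|\xi|}\Big\}.$$
Since $R_s\ge2R_{s-1}$, the sum $\sum_sa_s^2$ is bounded by two geometric series and one further term. It is less than $4$.

Summation by parts gives $|\sum_{R\le u<R'}e^{i\xi u}/u|\le\pi/(R|\xi|)$. The imaginary part of this sum is at most $R'|\xi|$ in absolute value. Splitting the sum at $1/|\xi|$ also bounds it by $1+\pi$. The normalizing constant of $\lambda_s$ is at least $L\log2$, and $|\hat\lambda_s|\le1$. Therefore
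$$|\operatorname{Im}\hat\lambda_s(\xi)|\le\frac{Ca_s}L,\qquad\big|e^{2i\xi(k-1)R_s}-1\big|\,|\hat\lambda_s(\xi)|\le Cd\,a_s .\tag{A.1}$$

**Step 3: Comparison with one local average.** Define
$$F=3\sum_u\lambda_s(u)f_{\tau_1+u},\qquad(\mathcal A^\pm x)_t=\sum_u\lambda_s(u)x_{t\pm u}.$$
For $k\ge1$, put $x_t=f_t(q_k)-f_t(q_{k-1})$ and $x'_t=f_t(q_{k-1})$. Then
$$\tfrac13\big[G_k-F(q_k)+F(q_{k-1})\big]=\big[(\mathcal A^+x)_{\tau_k}-(\mathcal A^+x)_{\tau_1}\big]+\big((\mathcal A^+-\mathcal A^-)x'\big)_{\tau_k}.$$
We have $|x_t|\le hb_t$ and $|x_t'|\le b_t$. Average the square over $s$ and $\tau_1$, and extend the sum over $\tau_1$ to all integers. Parseval's identity and (A.1) give
$$\mathbb E\big[G_k-F(q_k)+F(q_{k-1})\big]^2\le\frac{CB^2}{S}\Big(d^2h^2+\frac1{L^2}\Big)\le\frac{Cd^2B^2h}{J},$$
using $L\ge1/h$ and $S\ge Jh/4$. The same bound holds for $G_0-F(q_0)$, which involves only $\mathcal A^+-\mathcal A^-$.

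The Lagrange basis polynomials at $q_0,\dots,q_d$ have norms summing to at most $2^d/(d!\,h^d)$. Since $d(d+1)2^d/d!$ is bounded, Minkowski's inequality yields
$$\mathbb E\|\hat f-\mathcal IF\|^2\le\frac{CB^2}{Jh^{2d-1}}.$$
Jensen's inequality gives $\mathbb E\|\mathcal IF\|^2\le\frac3n\sum_t\|\mathcal If_t\|^2$. This proves (b).

**Step 4: Perturbations.** The saturation is constant over the $2^J$ periods ending at any reading, unless the reading falls in the window's first $2^J$ periods. Given $s$ and $u$, that event has probability $2^J/(3n)$. By Jensen's inequality, each $G_k$ changes by at most $C(\zeta_0+\zeta_1\sqrt{2^J/n})$ in root mean square. The bound on the Lagrange basis gives (c). ∎

### A.2 Proof of the Upper Bounds in Theorem 3.1

For a probe of degree $d$, choose a step $h_d\in[4\eta_d,5\eta_d]$ that is a multiple of $1/N$. This is possible because $N\ge\log T$. Since $J\ge\frac14\log T$,
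$$h_d\ge1/J,\qquad Jh_d^{2d-1}\ge1,\qquad h_d^{-d}\le\log T.\tag{A.2}$$

Each design has $O(\log T)$ windows, so the condition $n\ge2d\,4^J$ holds. We may assume that the windows have equal length: append virtual periods with $f_t=0$, and rescale the estimator by a factor of at most $2$. Each probe starts at the top level of the preceding one and uses fresh randomness.

In this subsection, constants depend on $\beta$. We use that all norms on polynomials of degree at most $\beta$ are equivalent.

**The curve, and the TTE for odd $\beta$.** Starting from level zero, run probes of degree $\beta$ in $M=\lfloor1/(\beta h_\beta)\rfloor$ windows and average their outputs. Here $\mathcal If_t=f_t$, so the average is unbiased. By independence, Lemma 4.1(b) and (A.2), its mean squared error on $\mathcal S_\beta$ is at most $C/M\le C\eta_\beta$. There are at most $\beta M+1$ stages.

**The TTE for even $\beta$.** Use $M=\lceil\delta/\eta_\beta\rceil$ consecutive groups, each with $Q=\lceil\delta^{-2}\rceil$ windows. In each group, independently choose one window $m^*$ uniformly. Run a probe of degree $\beta$ there, and probes of degree $\beta-1$ in the other windows.

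Start at level $\lfloor N/2\rfloor/N$. Each group raises the level by a deterministic amount of order $\eta_\beta$. All levels therefore stay within $C\delta$ of $1/2$.

Let $\Lambda f=f(1)-f(0)$, and let $\operatorname{lead}(f)$ be the coefficient of $p^\beta$. Within one group, write $\theta_m$ and $c_m$ for the averages of $\Lambda f_t$ and $\operatorname{lead}(f_t)$ over window $m$. For $m\ne m^*$, interpolation at that window's levels satisfies
$$f-\mathcal If=\operatorname{lead}(f)\,\Omega_m,\qquad\Omega_m(p)=\prod_{k=0}^{\beta-1}(p-q_k).$$
In particular, $\|\mathcal If\|\le C\|f\|$. Because $\beta$ is even,
$$|\Lambda\Omega_m|=\Big|\prod_k(1-q_k)-\prod_kq_k\Big|\le C\delta .$$

Put $o_m=\mathbb E[\Lambda\Omega_m\mid m^*\ne m]$, a known number of size $O(\delta)$. Estimate $\bar\theta=\frac1Q\sum_m\theta_m$ by
$$\hat\theta=\frac1{Q-1}\sum_{m\ne m^*}\Lambda\hat f_m+o_{m^*}\operatorname{lead}(\hat f_{m^*}).$$
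By Lemma 4.1(a),
$$\mathbb E[\hat\theta\mid m^*]-\bar\theta=\frac{\bar\theta-\theta_{m^*}}{Q-1}-\frac1{Q-1}\sum_{m\ne m^*}c_m\Lambda\Omega_m+o_{m^*}c_{m^*}.$$
The first term has mean zero. The other two have means $-\frac1Q\sum_mc_mo_m$ and $\frac1Q\sum_mc_mo_m$. Thus $\hat\theta$ is unbiased.

Let $B^2$ be the group's average of $\|f_t\|^2$. The last display has mean square at most $C(Q^{-2}+\delta^2)B^2$. By Lemma 4.1(b), the expected conditional variance of $\hat\theta$ is at most $C(Q^{-1}+\delta^2)B^2$. Hence $\operatorname{Var}\hat\theta\le C\delta^2B^2$.

Averaging the $M$ independent groups gives variance at most $C\delta^2/M\le Cr_\beta$. The number of stages is at most $\beta MQ+1\le C/r_\beta$. ∎

## B Lower Bounds

### B.1 Proof of Lemma 5.1

Let $s_I$ be the mean of $\phi'$ on $[p_I^-,p_I^+]$, with $s_I=0$ if $h_I=0$. Starting from $b_B=0$, define
$$e_I=s_I-b_{I^\uparrow},\qquad b_I=b_{I^\uparrow}+h_Ie_I,\qquad\ell_I(p)=\phi(p_I^-)+b_I(p-p_I^-).$$
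Then $\ell_B=0$ and $\ell_t(p_t)=\phi(p_t)$.

Let a node $P$ have left child $I$ and right child $I'$. Direct substitution gives
$$\ell_I-\ell_P=h_Ie_I(p-p_I^-),\qquad\ell_{I'}-\ell_P=h_Ie_I+h_{I'}e_{I'}(p-p_{I'}^-).$$
Their squared coefficient norms sum to at most $5(h_I^2e_I^2+h_{I'}^2e_{I'}^2)$.

Now put $\Phi_I=\int_{p_I^-}^{p_I^+}(\phi'-b_I)^2$. For either child $I$ of $P$, expanding about the mean $s_I$ gives
$$\int_{p_I^-}^{p_I^+}(\phi'-b_P)^2-\Phi_I=h_I\big[1-(1-h_I)^2\big]e_I^2\ge h_I^2e_I^2 .$$
Hence $h_I^2e_I^2+h_{I'}^2e_{I'}^2\le\Phi_P-\Phi_I-\Phi_{I'}$. Summing over $P$ telescopes to at most $\Phi_B=\int\phi'^2$, which proves the energy bound.

Finally, $b_I=(1-h_I)b_{I^\uparrow}+h_Is_I$. So $|b_I|\le\kappa$ and $|b_I|\le|b_{I^\uparrow}|+\kappa h_I$. The values $h_I$ at depth $j$ below $B$ average $2^{-j}h_B$. Summing over $j\ge1$ bounds the average absolute leaf slope by $\kappa h_B$. ∎

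### B.2 Proof of Proposition 5.1

Give every unit the outcome $f_t(p_t)$. Write $\theta=\Lambda\bar f$, $m=\beta+1$ and $\epsilon=1/(40m^2)$, and identify polynomials with vectors in $\mathbb R^m$. Condition on all auxiliary randomness of the design and the estimator.

**Step 1: Adaptive rollouts.** Let $f_t=\sum_{I\ni t}\sqrt{\epsilon v_I}\,Z_I$, with independent standard Gaussian vectors $Z_I\in\mathbb R^m$. Then $\mathbb E\|f_t\|^2\le4\epsilon m^2=0.1$. The instance therefore lies in $\mathcal S_\beta$ with probability at least $0.9$.

Each reading is a linear functional of $Z$, chosen using only earlier readings. By induction on $t$, the posterior is the standard Gaussian conditioned on the realized linear constraints.

The invisible labeling of the realized path gives the vector $\big((\psi_I-\psi_{I^\uparrow})/\sqrt{\epsilon v_I}\big)_I$ in the kernel of these constraints. Its squared norm is $\mathcal E/\epsilon$, and it changes $\theta$ by $\Delta$. So the posterior of $\theta$ is Gaussian with variance at least $\epsilon r$.

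Since $e_*\le\frac12\sqrt{\epsilon r}$, the error exceeds $e_*$ with probability at least $0.61$. Discarding instances outside $\mathcal S_\beta$ leaves probability greater than $1/2$.

**Step 2: A bounded prior.** Add a coordinate, with unit vector $z$, and work on the unit sphere of $\mathbb R^m\oplus\mathbb Rz$. Place the point $z$ at the fictitious parent of the root. Going down the tree, draw $x_I$ with density proportional to $\exp(\kappa_I\langle x_I,x_{I^\uparrow}\rangle)$, where $\kappa_I=1/(\epsilon v_I)$. The joint density is proportional to $e^H$, with
$$H=\sum_I\kappa_I\langle x_I,x_{I^\uparrow}\rangle .$$
Let $f_t$ be the projection of $x_t/\sqrt m$ onto $\mathbb R^m$. The absolute values of its coefficients sum to at most one, so the instance lies in $\mathcal B_\beta$.

Given $x_{I^\uparrow}$, the variable $V=1-\langle x_I,x_{I^\uparrow}\rangle$ has density proportional to
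$$e^{-\kappa_Iv}\,v^{m/2-1}(2-v)^{m/2-1}\,\mathbf 1_{\{0\le v\le2\}}.$$
This is a Gamma density multiplied by a nonincreasing function, so $\mathbb EV\le m/(2\kappa_I)$. By rotational symmetry, for each unit vector $e\perp x_{I^\uparrow}$,
$$\mathbb E[x_I\mid x_{I^\uparrow}]=(1-\mathbb EV)\,x_{I^\uparrow},\qquad\mathbb E[\langle x_I,e\rangle^2\mid x_{I^\uparrow}]\le\frac{2\,\mathbb EV}m\le\frac1{\kappa_I}.\tag{B.1}$$
Iterating the first identity from the root gives
$$1-\mathbb E\langle z,x_t\rangle\le2m\epsilon\le\tfrac1{40}.\tag{B.2}$$

**Step 3: Rotations that preserve the data.** For a nonadaptive rollout, the path is now fixed. Using its labeling, define skew-symmetric maps
$$X_Ix=\langle z,x\rangle\psi_I-\langle\psi_I,x\rangle z .$$
Replace each $x_I$ by $e^{sX_I}x_I$, and let a dot denote the derivative at $s=0$.

The reading in period $t$ is $\langle x_t,u_t\rangle/\sqrt m$, where $u_t=(1,p_t,\dots,p_t^\beta)\in\mathbb R^m$. Invisibility gives $X_tu_t=0$. The rotations therefore preserve all the data, and hence the estimator $\hat\theta$.

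We have
$$\dot H=\sum_I\kappa_I\big\langle(X_I-X_{I^\uparrow})x_I,\ x_{I^\uparrow}\big\rangle .$$
Order the nodes by depth. By (B.1) and skew-symmetry, the summands are martingale differences. The operator norm of $X_I-X_{I^\uparrow}$ is $|\psi_I-\psi_{I^\uparrow}|_2$, so (B.1) also gives $\mathbb E\dot H^2\le\mathcal E/\epsilon$.

Moreover, $\dot\theta=\frac1{T\sqrt m}\sum_t\langle z,x_t\rangle\Lambda\psi_t$. By (B.2) and the definition of strength,
$$\mathbb E\Big|\dot\theta-\frac\Delta{\sqrt m}\Big|\le\frac{\Delta}{10\sqrt m}.$$

Choose a $C^1$ function $\Gamma$ with $|\Gamma|\le2e_*$, $0\le\Gamma'\le1$, and $\Gamma'=1$ on $[-e_*,e_*]$. The rotations preserve surface measure, so they leave $\int\Gamma(\theta-\hat\theta)e^H$ unchanged. Differentiating gives
$$\mathbb E[\Gamma'(\theta-\hat\theta)\,\dot\theta]=-\mathbb E[\Gamma(\theta-\hat\theta)\,\dot H].$$
Consequently,
$$\mathbb P(|\theta-\hat\theta|\le e_*)\le\mathbb E\,\Gamma'(\theta-\hat\theta)\le2e_*\sqrt{\frac m{\epsilon r}}+\frac1{10}<\frac12 .\tag{B.3}$$
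This holds on average over the prior and the auxiliary randomness, so it holds for some instance. ∎

**Remark B.1.** Step 3 used only $\langle\psi_t,u_t\rangle=0$. Thus (B.3) holds for any nonadaptively chosen linear readings of the $f_t$ that vanish on the leaf labels.

### B.3 Proof of the Lower Bounds in Theorem 3.1

Let $\Lambda f$ be either $f(1)-f(0)$ or $\operatorname{lead}(f)$. In both cases, $|\Lambda\ell|\le|\ell'|$ for affine $\ell$.

**Lemma B.1.** Let $1\le d\le\beta$. Suppose a path spends at least a fraction $a$ of the $2^D$ periods in an interval of length at most $W$, where $W\ge\eta_d$. Suppose also that
$$|\Lambda(\,\cdot-u)^d|\ge g\ge2d\eta_d^d$$
for every $u$ in that interval. Define $j$ by $6W/(a\eta_d)\le2^j<12W/(a\eta_d)$, and assume $j\le D$. Then the path has an invisible labeling of strength
$$c\,4^{-\beta}a^2g^2v_j\eta_d/W,$$
where $c>0$ is an absolute constant.

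**Proof.** Put $M=2^j$. The periods spent in the interval are consecutive. So at least $aM-3\ge aM/2$ nodes $B$ at depth $j$ have both $p_B^-$ and $p_B^+$ in the interval. Their values $h_B$ sum to at most $W$, so at most $W/\eta_d\le aM/4$ of them have $h_B>\eta_d$. Call the others *good*, and let $G\ge aM/4$ be their number.

For each good $B$, apply Lemma 5.1 to $\phi_B(p)=(p-p_B^-)^d$. Label its subtree by $\psi_I=\pm(\phi_B-\ell_I)$, using the sign of $\Lambda\phi_B$. Label all other nodes zero. This labeling is invisible.

We have $|\phi_B|_2\le2^\beta$ and $(D+1)\eta_d^{2d-1}\le2$. Each good subtree therefore contributes energy at most
$$\frac{4^\beta}{v_j}+5(D+1)d^2\eta_d^{2d-1}\le\frac{C4^\beta}{v_j}.$$

On the leaves of $B$, the average of $|\Lambda\ell_t|$ is at most $d\eta_d^d\le|\Lambda\phi_B|/2$. So $\Lambda\psi_t$ averages at least $|\Lambda\phi_B|/2$, and $|\Lambda\psi_t|$ averages at most $3|\Lambda\phi_B|/2$. This gives the last condition in the definition of strength.

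Since $2^D\ge T/2$, it also gives $\Delta\ge Gg/(4M)$. Hence $\Delta^2/\mathcal E\ge c4^{-\beta}Gg^2v_j/M^2$. The bounds on $G$ and $M$ complete the proof. ∎

In each case below, start from $v_j=1/(D+1)$ and add the stated amounts. The additions do not depend on the realized path. We take $T$ large enough that $\eta_\beta\le1/4$.

**The curve, and the TTE for odd $\beta$.** For odd $d$, the TTE functional satisfies
$$\Lambda(\,\cdot-u)^d=(1-u)^d+u^d\ge2^{1-d}.\tag{B.4}$$
For any $\beta$, the leading coefficient of $(\,\cdot-u)^\beta$ is $1$. In either case, apply Lemma B.1 to the interval $[0,1]$, with $d=\beta$, $a=W=1$ and $g=2^{1-\beta}$. Add $1$ to the corresponding weight.

Every path then has a labeling of strength $c16^{-\beta}\eta_\beta$, and Proposition 5.1 applies. A divided difference converts an estimate of the curve with error $e$ into an estimate of its leading coefficient with error at most $C_\beta e$. This gives the lower bound in Part 4.

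**The TTE for even $\beta$.** Put $\delta_i=16^i\delta$. Partition $[0,1]$ into the central band $|p-\frac12|\le\delta$ and the side bands $\delta_i<\pm(p-\frac12)\le\delta_{i+1}$, for $i\ge0$ with $\delta_i<\frac12$. Since $\sum_{i\ge0}2\cdot2^{-i}/8=\frac12$, every path falls into one of two cases.

- *The central band contains at least half the periods.* By (B.4), Lemma B.1 applies with $d=\beta-1$, $a=\frac12$, $W=2\delta$ and $g=2^{2-\beta}$. Add $1$ to the corresponding weight. The strength is at least $c_\beta\eta_{\beta-1}/\delta=c_\beta r_\beta$.
- *A side band with index $i$ contains at least a fraction $2^{-i}/8$ of the periods.* The binomial expansion about $\frac12$ gives $|(1-u)^\beta-u^\beta|\ge\beta2^{2-\beta}|u-\frac12|$. Apply Lemma B.1 with $d=\beta$, $a=2^{-i}/8$, $W=16\delta_i$ and $g=\beta2^{2-\beta}\delta_i$. Its hypotheses hold because $\delta_i\ge\eta_\beta$. Add $4^{-i}$ to the corresponding weight. The strength is at least $c_\beta16^{-i}\delta_i\eta_\beta=c_\beta r_\beta$.

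All depths used have $2^j$ polylogarithmic in $T$, so $j\le D$. With all additions made, the weights sum to at most $1+1+\frac43<4$. Proposition 5.1 proves Part 2.

**Few stages.** Choose $j$ with $2K\le2^j<4K$ and add $1$ to $v_j$. At least half of the nodes $B$ at depth $j$ have $h_B=0$. Label each of their subtrees with the single polynomial $p-p_B^-$, and label all other nodes zero. If there are $G$ such nodes, then $\mathcal E\le2G$ and $\Delta\ge G/2^{j+1}$. The labeling is invisible and has strength $1/(64K)$, which proves Part 3. ∎

## C Proof of Theorem 3.2

### C.1 Upper Bound

Let $f_t(q)$ be the solution of (3.1) under the constant saturation $q$. Then $\mathrm{TTE}=\bar f(1)-\bar f(0)$.

Put $R=\min\{2,\rho^{-1/2}\}$. On the complex disc $|q-\frac12|\le R/2$, every affine function $\ell$ satisfies $|\ell(q)|\le R\|\ell\|$. Hence $|f_t(q)|\le R/(1-R\rho)$ on this disc. By Cauchy's estimate, the norms and Lipschitz constants of the $f_t$ on $[0,1]$ are at most $C_\rho$.

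Let $\delta_\rho=(R-1)/8$, and suppose the nodes $q_0,\dots,q_d$ lie within $\delta_\rho$ of $\frac12$. Hermite's remainder formula states
$$f_t(p)-\mathcal If_t(p)=\frac1{2\pi i}\oint_{|z-1/2|=R/2}\frac{f_t(z)}{z-p}\prod_{k=0}^d\frac{p-q_k}{z-q_k}\,dz .$$
It gives $\|f_t-\mathcal If_t\|\le C_\rho\vartheta^d$, where $\vartheta=(R+3)/(3R+1)<1$.

Take $d=\lceil\sqrt{\log\log T}\rceil$ and use the conventions of Appendix A.2. Starting at $\lfloor N/2\rfloor/N$, run $M=\lfloor\delta_\rho/(dh_d)\rfloor$ probes of degree $d$. Average their values of $\hat f(1)-\hat f(0)$. If the readings were $f_t(p_t)$, Lemma 4.1 would bound the mean squared error by
$$C_\rho\big(\vartheta^{2d}+1/M\big)\le C_\rho\big(\vartheta^{2d}+d\eta_d\big)\le e^{-c\sqrt{\log\log T}}.$$

The actual readings are $\nu_t$. We always have $|\nu_t-f_t(p_t)|\le2/(1-\rho)$. After $2^J$ periods at a constant saturation, contraction multiplies this bound by $\rho^{2^J}$. By Lemma 4.1(c) and (A.2), the estimator changes by $O(T^{-1/4})$ in root mean square, which is negligible. ∎

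### C.2 Lower Bound

We encode a polynomial of high degree in the recursion, in such a way that the intermediate states reveal nothing further about it.

Let $\beta$ be the least odd integer above $\sqrt{\log\log T}$. Divide time into $n=\lfloor T/\beta\rfloor$ cycles of $\beta$ periods, and set all coefficients to zero in the remaining periods. Write $p_{t,1}\le\dots\le p_{t,\beta}$ for the saturations in cycle $t$. Draw $f_1,\dots,f_n$ from the bounded prior of Appendix B.2, with the weights for odd $\beta$. In this subsection, $D$, $\eta_\beta$ and $\theta=\bar f(1)-\bar f(0)$ refer to the horizon $n$.

**Step 1: The encoding.** For $f(p)=\sum_ja_jp^j$, define the classical polar form on $(\mathbb R^2)^\beta$,
$$\mathcal T_f(\omega_1,\dots,\omega_\beta)=\sum_{U\subseteq\{1,\dots,\beta\}}\frac{a_{|U|}}{\binom\beta{|U|}}\prod_{k\in U}\omega_{k,2}\prod_{k\notin U}\omega_{k,1}.$$
Put $f^\#(p_1,\dots,p_\beta)=\mathcal T_f\big((1,p_1),\dots,(1,p_\beta)\big)$. This is the unique symmetric multi-affine function with $f^\#(p,\dots,p)=f(p)$.

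On the support of the prior, $|\mathcal T_{f_t}|\le1$ at unit vectors. Independently in each cycle, draw unit vectors $\omega_1,\dots,\omega_\beta$ with density $1+\mathcal T_{f_t}$ relative to the uniform measure. Put
$$\chi_k(p)=\frac\rho{\sqrt2}\,\langle\omega_k,(1,p)\rangle .$$
Use $(\alpha,\gamma)=(\chi_1,0)$ in the cycle's first period, and $(\alpha,\gamma)=(0,\chi_k)$ in its $k$-th period for $k\ge2$. This instance lies in $\mathcal D_\rho$. Its readings are the partial products of the numbers $\chi_k(p_{t,k})$.

**Step 2: What the data reveal.** Fix the allocation and write $u_k=(1,p_{t,k})$. Under the uniform measure,
$$\mathbb E\big[\omega_k\mid\langle\omega_k,u_k\rangle\big]=\langle\omega_k,u_k\rangle\,u_k/|u_k|_2^2 .$$
By multilinearity, the projections $\langle\omega_k,u_k\rangle$ have joint density
$$1+f_t^\#(p_{t,1},\dots,p_{t,\beta})\prod_k\frac{\langle\omega_k,u_k\rangle}{|u_k|_2^2}$$
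relative to their law under the uniform measure. A cycle's data can therefore be simulated from the single linear reading $f_t^\#(p_{t,1},\dots,p_{t,\beta})$.

**Step 3: The estimand.** Any $\beta-1$ of the $\omega_k$ are independent and uniform. Under a constant saturation $q$, all partial products except the last therefore have conditional mean zero given $f_t$. A uniform unit vector has $\mathbb E\,\omega\omega^\top=\frac12I$, so the last product has conditional mean $(\rho/\sqrt8)^\beta f_t(q)$.

The cycles are conditionally independent, and each contributes at most $2\beta/T$ to the TTE in absolute value. Hence
$$\Big(\mathbb E\Big[\mathrm{TTE}-\frac nT\Big(\frac\rho{\sqrt8}\Big)^\beta\theta\Big]^2\Big)^{1/2}\le2\sqrt{\beta/T}.\tag{C.1}$$

**Step 4: The labeling.** Take the path $p_t=p_{t,1}$, ending with $p_{2^D+1}=p_{2^D,\beta}$. Use its labeling for odd $\beta$ from Appendix B.3. The condition $\eta_\beta\le1/4$ holds because $\eta_\beta\to0$ for our choice of $\beta$.

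From each leaf label, subtract the constant $c_t=\psi_t^\#(p_{t,1},\dots,p_{t,\beta})$. The readings of Step 2 now vanish on the leaf labels, and each $\Lambda\psi_t$ is unchanged.

To bound the added energy, consider a leaf $t$ below a good node $B$. The number $\phi_B^\#=\prod_k(p_{t,k}-p_B^-)$ lies between $\phi_B(p_t)$ and $\phi_B(p_{t+1})$. The number $\ell_t^\#$ is the value of $\ell_t$ at a point of $[p_t,p_{t+1}]$. On this interval, both $\phi_B$ and $\ell_t$ have absolute slope at most $\beta h_B^{\beta-1}$. Since $\phi_B(p_t)=\ell_t(p_t)$,
$$|c_t|\le2\beta h_B^{\beta-1}(p_{t+1}-p_t),\qquad\sum_{t\in B}c_t^2\le4\beta^2\eta_\beta^{2\beta}.$$
Each good subtree still has energy at most $C4^\beta$. The strength is therefore $r=c16^{-\beta}\eta_\beta$, with $c$ absolute.

By Step 2 and Remark B.1, every estimator of $\theta$ has root mean squared error at least $e_*/\sqrt2$ under the prior. By (C.1), every estimator of the TTE has root mean squared error at least
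$$\frac1{2\beta}\Big(\frac\rho{\sqrt8}\Big)^\beta\frac{\sqrt r}{32\sqrt2\,(\beta+1)^{3/2}}-2\sqrt{\frac\beta T}.$$
The square of the first term is at least
$$\exp\Big(-C_\rho\beta-\frac{\log\log T}{2\beta-1}\Big),$$
and the second term is negligible in comparison. Our choice of $\beta$ gives Bayes risk at least $e^{-C\sqrt{\log\log T}}$. The prior is supported on $\mathcal D_\rho$, so the same bound holds for the worst-case risk. ∎
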